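# RIGIDITY OF EQUILIBRIUM MODELS WITH EXPONENTIAL-RATIONAL ACTIVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A kernelised generalised linear model (kGLM) can be written as a deep equilibrium model (DEQ) with symmetric weights. We ask how much of the structure of a DEQ is forced by the function it computes. We consider activations that are ratios of exponential sums, which include tanh and the mean functions of the Poisson, negative binomial and all finitely supported exponential families. Once redundant units are removed, the input–output map on any open set determines the width, wiring, weights and activations, up to relabelling and affine changes at each unit. The wiring may contain arbitrary cycles, and the weights need not be generic. We deduce which of these reduced DEQs equal a Gaussian-prior kGLM of any size built from such families. We also prove that feedback cannot be decomposed. A strongly connected DEQ of this class with $n$ units, invertible feedback, input weights of rank $n$ and nonzero readout is not a finite composition of algebraic operations and smooth functions of fewer than $n$ variables. These results concern exact representation.

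## 1 INTRODUCTION

An implicit layer is specified by a problem and returns its solution. In a deep equilibrium model (DEQ) the problem is a fixed point equation (Bai et al., 2019). In a deep declarative network it is an optimisation problem (Amos & Kolter, 2017; Gould et al., 2021). Tsuchida et al. (2022) linked the two. They showed that fitting a kernelised generalised linear model (kGLM) is the forward pass of a DEQ, whose weights are multiples of the kernel matrix and whose activation is the mean function of the likelihood. They used this link to interpret DEQs and to initialise them, after which training frees the weights.

The link is between equations, whereas a user of the layer sees a function. A DEQ with asymmetric weights could conceivably compute the same function as a much wider kGLM, or as a network with no feedback at all. We therefore ask: (1) *Does the function computed by a DEQ determine the DEQ?* (2) *When can that function also be computed by a kGLM, or by an explicit network?*

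**Contributions.** We work with activations that are ratios of exponential sums.

1. The function determines the model, up to redundant units, relabelling and affine changes at each unit (Theorem 3). For tanh networks only signed permutations remain (Corollary 4). This extends the feedforward theorems of Fefferman (1994) and Vlačić & Bölcskei (2021) to all directed graphs.
2. Take a reduced DEQ whose activations are mean functions in our class. It equals a Gaussian-prior kGLM with such likelihoods exactly when its feedback matrix is symmetric negative semidefinite up to a positive column scaling (Theorem 6). Enlarging the kGLM never helps.
3. Take a strongly connected DEQ with invertible feedback, nonzero readout, and an input matrix $U$ that is generic or has full row rank. It cannot be assembled from algebraic operations and smooth functions of fewer than $\operatorname{rank}U$ variables (Theorem 8). These smooth functions are arbitrary, and any finite number may be used.

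**Notation.** The input is $x\in\mathbb R^d$. In the construction of Tsuchida et al. (2022) it is the vector of sufficient statistics $T(Y)$. The set $O\subseteq\mathbb R^d$ is nonempty, open and connected. We write $u_i$ for the $i$th row of $U$, $\mathbb K(y)$ for the field generated by $y$ over $\mathbb K$, and $\operatorname{trdeg}$ for transcendence degree. Smooth means $C^\infty$.

**Example implication of result.** Consider kernel logistic regression on three points, with soft labels $x\in(0,1)^3$. Let the kernel matrix $K$ be positive definite with no zero entry, and let $\kappa\ne0$ hold the kernel values at one test point. With $\sigma$ the logistic function, the prediction is
$$f(x)=\kappa^\top(x-z),\qquad z=\sigma(Kx-Kz).$$
The values of $f$ on any small ball determine the three hidden units, up to order and the flips $z_i\mapsto1-z_i$. If one off-diagonal feedback weight is changed slightly, the new function is not a kernel logistic regression predictor for any kernel or any number of points. Finally, $f$ is not a finite composition of smooth functions of two variables.

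## 2 DEEP EQUILIBRIUM MODELS

**Activations.** An *exponential sum* is a finite sum $\sum_l c_le^{\omega_lt}$ with $c_l,\omega_l\in\mathbb C$. Let $\mathcal E$ be the set of ratios of exponential sums that are real on the real axis, away from their poles. We call its members *exponential-rational*. The class is closed under real linear combinations, differentiation and invertible real affine changes of $t$.

The class contains $\tanh$, the logistic function, $\exp$, $\sin$ and $\tan$. It contains the mean function $A'$ whenever $A$ is the log partition function of a finitely supported, Poisson or negative binomial family. Distinct exponentials are linearly independent over the polynomials, so *every polynomial in $\mathcal E$ is constant*.

**Models.** A DEQ of width $n$ in *standard form* is
$$\eta=Wz+Ux+b,\qquad z_i=\sigma_i(\eta_i),\qquad f=Vz+Bx+c,\tag{1}$$
with nonconstant $\sigma_i\in\mathcal E$. Feedforward networks are the case of strictly triangular $W$. A cell with several fully connected or convolutional layers is covered by listing all of its units.

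To be able to merge units, we also allow a separate function on each edge. A *model* is a system
$$\eta_i=u_ix+b_i+\sum_{j=1}^n\Phi_{ij}(\eta_j),\qquad f=Bx+c+\sum_{j=1}^n\Psi_j(\eta_j),\tag{2}$$
where $\Phi_{ij}$ and the components of $\Psi_j$ lie in $\mathcal E$. Its graph has an edge $j\to i$ if $\Phi_{ij}$ is nonconstant, and an edge from $j$ to the output if $\Psi_j$ is nonconstant.

**Existence and uniqueness of fixed points.** We do not require a unique equilibrium. Each model comes with a *branch*, which is a real-analytic solution $\eta:O\to\mathbb R^n$ that avoids the poles of the edge functions. For (1), put
$$S=\operatorname{diag}\big(\sigma_i'(\eta_i)\big).$$
The implicit function theorem provides a branch through every equilibrium at which $I-WS$ is invertible.

**Transcendence.** Our main tool is the Ax–Schanuel theorem.

**Theorem 1** (Ax, 1971, Theorem 3). *Let $\mathbb F$ be a field of characteristic zero with derivations $\delta_1,\dots,\delta_d$, whose common kernel is $C$. Let $\zeta_1,\dots,\zeta_r\in\mathbb F$ be linearly independent over $\mathbb Q$ modulo $C$. Let $y_1,\dots,y_r\in\mathbb F$ be nonzero and satisfy $\delta_ay_l=y_l\,\delta_a\zeta_l$ for all $a,l$. Then*
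$$\operatorname{trdeg}_C C(\zeta,y)\ge r+\operatorname{rank}(\delta_a\zeta_l).$$

## 3 EXACT EQUIVALENCE BETWEEN DEQS AND OTHER MODELS

### 3.1 Setting: models without redundant units

Call two nonconstant units *parallel* if $\eta_i=\alpha\eta_j+\beta$ on $O$ for some real $\alpha,\beta$.

**Definition 2.** *A model is* reduced *if no $\eta_i$ is constant, no two distinct units are parallel, and every unit has a directed path to the output.*

Every model can be reduced without changing $f$. A constant unit is absorbed into the biases. Parallel units are merged by writing their outgoing edge functions in one variable and adding them. The units with no path to the output are deleted. Each operation lowers the width, so the process stops.

The first two conditions hold whenever the rows of $U$ are nonzero and pairwise non-proportional (Appendix A).

### 3.2 Main result: the function determines the model

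Theorem 3 and Corollary 4 are proved in Appendix B.

**Theorem 3.** *Suppose two reduced models of the form (2), the second marked by tildes, compute the same function on $O$. Then they have the same width. After relabelling the units, there are real $\alpha_i\neq0$ and $\beta_i$ such that*
$$\tilde\eta_i=\alpha_i\eta_i+\beta_i,\qquad \tilde u_i=\alpha_iu_i,\qquad \tilde B=B,$$
*and the functions*
$$\tilde\Phi_{ij}(\alpha_jt+\beta_j)-\alpha_i\Phi_{ij}(t),\qquad \tilde\Psi_j(\alpha_jt+\beta_j)-\Psi_j(t)$$
*are constant for all $i,j$.*

Conversely, these changes preserve $f$ once the biases are adjusted. The theorem therefore describes all pairs of reduced models with the same function.

When the activation is fixed, fewer symmetries remain. Call a tanh DEQ (1) *irredundant* if no $\eta_i$ is constant, $\eta_i\neq\pm\eta_j$ for $i\ne j$, and every unit has a path to the output. Any other tanh DEQ can be replaced by a narrower irredundant one, using the same three operations.

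**Corollary 4.** *If two irredundant tanh DEQs compute the same function on $O$, they have the same width, and there is a signed permutation matrix $\Pi$ with*
$$(\tilde W,\tilde U,\tilde b,\tilde V,\tilde B,\tilde c)=(\Pi W\Pi^\top,\Pi U,\Pi b,V\Pi^\top,B,c).\tag{3}$$

The logistic case follows from $\sigma(t)=(1+\tanh(t/2))/2$.

Finitely many observations suffice. Let $\Theta\subset\mathbb R^p$ be the open set of parameters $\theta=(W,U,b,V,B,c)$ of width-$n$ tanh DEQs with $\|W\|_2<1$. Write $\Pi\theta$ for the right side of (3).

**Corollary 5.** *(a) For almost every choice of inputs $x^1,\dots,x^{2p+1}$, the following holds for all $\theta,\tilde\theta\in\Theta$ with $\theta$ irredundant. If $f_\theta$ and $f_{\tilde\theta}$ agree on these inputs, then $\tilde\theta=\Pi\theta$ for some $\Pi$.*

*(b) Fix an irredundant $\theta\in\Theta$ whose rows $u_i$ are linearly independent over $\mathbb Q$. For almost every choice of these inputs and every compact $\Theta_0\subset\Theta$, there is $M<\infty$ with*
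$$\min_\Pi\|\tilde\theta-\Pi\theta\|\le M\max_s\|f_{\tilde\theta}(x^s)-f_\theta(x^s)\|\qquad\text{for all }\tilde\theta\in\Theta_0 .$$

The proof is in Appendix D.

### 3.3 Which DEQs are kGLMs

Choose a kernel $k$, coordinates $X_1,\dots,X_N$, observation weights $w_j>0$, and log partition functions $A_j$ of regular minimal one-dimensional exponential families. Let the statistics $T_j$ and the offsets $m_j$ be affine functions of $x$. A *kGLM layer* solves
$$h^*=\operatorname*{arg\,min}_{h\in\mathcal H_k}\ \sum_{j=1}^Nw_j\Big(A_j\big(h(X_j)+m_j\big)-T_j\,h(X_j)\Big)+\tfrac12\|h\|_{\mathcal H_k}^2 .\tag{4}$$
Its output is any affine function of $x$, of finitely many values of $h^*$, and of the fitted means $A_j'(h^*(X_j)+m_j)$. We call the layer *admissible* if each family is Gaussian or has $A_j'\in\mathcal E$.

Problem (4) includes the Gaussian-prior model of Tsuchida et al. (2022), with the regularisation parameter absorbed into $k$.

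**Theorem 6.** *Let (1) be reduced. Suppose each $\sigma_i\in\mathcal E$ is the mean function of a regular minimal exponential family, and $\eta_i$ takes values in its natural parameter space. The following are equivalent.*

1. *Some admissible kGLM layer, of any size, computes $f$ on a nonempty open subset of $O$.*
2. *$W=-K\operatorname{diag}(w)$ for a symmetric positive semidefinite $K$ and a vector $w$ with positive entries.*

The proof is in Appendix C. The second condition forces
$$W_{ij}W_{jl}W_{li}=W_{il}W_{lj}W_{ji}\qquad\text{for all }i,j,l.$$
For $n\ge3$ this fails for almost every $W$. So almost every perturbation of a reduced kGLM initialisation computes a function that no admissible kGLM computes.

### 3.4 Feedback cannot be decomposed

So far, the competing model has had edge functions in $\mathcal E$. We now allow it any smooth operations with few inputs.

**Definition 7.** *A* circuit of fan-in $k$ *on an open set is a finite sequence of smooth real functions that begins with $x_1,\dots,x_d$. Each later function $g$ comes from earlier ones $g_1,\dots,g_m$ through one of two gates.*

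- Algebraic gate: *$P(g,g_1,\dots,g_m)=0$ and $\partial_1P(g,g_1,\dots,g_m)\ne0$ throughout, for a real polynomial $P$. Here $m$ is arbitrary.*
- Smooth gate: *$g=\varphi(g_1,\dots,g_m)$ with $m\le k$, where $\varphi$ is smooth on an open set containing the range of its arguments.*

*The circuit* computes *$f$ if every component of $f$ occurs in the sequence.*

Algebraic gates include affine maps, products, quotients and square roots. Attention, layer normalisation and all smooth scalar activations therefore need only fan-in one.

Piecewise smooth scalar functions with isolated breakpoints, such as ReLU and splines, are covered after shrinking the open set. Indeed, their argument is either locally constant or avoids the breakpoints on a smaller open set.

For each unit of (1), choose $\mathbb Q$-linearly independent *frequencies* $\omega_{i1},\dots,\omega_{ir_i}\in\mathbb C$ such that $\sigma_i(t)$ is a rational function of the $e^{\omega_{il}t}$. A basis of the group generated by the exponents of $\sigma_i$ will do.

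**Assumption 1.** *The vectors $\omega_{il}u_i\in\mathbb C^d$, over all $i$ and $l$, are linearly independent over $\mathbb Q$.*

This holds whenever $\operatorname{rank}U=n$. For any $n$ and $d$ it also holds for almost every $U$, since it excludes only countably many proper subspaces.

**Assumption 2.** *$W$ is invertible, its directed graph is strongly connected, and $V\ne0$.*

**Theorem 8.** *Let (1) satisfy Assumptions 1 and 2. No circuit of fan-in less than $\operatorname{rank}U$ computes $f$ on any nonempty open subset of $O$. Fan-in $\operatorname{rank}U$ suffices near every point of a dense open subset of $O$.*

The proof is in Appendix E. When $\operatorname{rank}U\ge2$, the theorem rules out every finite explicit network built from the operations above.

It also rules out every finite stack of DEQ layers that each have fewer than $\operatorname{rank}U$ units, smooth activations and nondegenerate equilibria. Such a layer is a smooth function of its injected input, which has one coordinate per unit. Bai et al. (2019) showed that a stack of DEQs can be written as one wider DEQ. Theorem 8 shows that this step cannot in general be reversed.

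**Corollary 9.** *Consider (4) with $N=n$, unit weights, zero offsets, $T=x$ and all $A_j'\in\mathcal E$. Suppose the kernel matrix $K$ is positive definite with a connected graph, and a test point has kernel vector $\kappa\neq0$. Then the prediction at that point is not computed on any nonempty open set by a circuit of fan-in less than $n$.*

*Proof.* Stationarity gives (1) with $W=-K$, $U=K$, $V=-\kappa^\top$ and $B=\kappa^\top$. Apply Theorem 8. □

### 3.5 Remarks on the assumptions

**Activations.** Theorem 3 needs some restriction on the activations. A linear or ReLU network is affine on a small open set, and that affine map does not determine its weights. We make no claim about identifying softplus or GELU networks. Theorem 6 does not cover gamma likelihoods or general log-concave priors.

**Gates.** Smoothness in Theorem 8 cannot be weakened to continuity. Every continuous function on a cube is a composition of additions and continuous functions of one variable (Kolmogorov, 1957).

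**Feedback.** Invertibility cannot simply be dropped from Assumption 2. Take $\sigma_i=\exp$, $U=I$, $b=0$ and $W=-\mathbb 1\mathbb 1^\top$. Then $\eta=x-\tau\mathbb 1$, where $\tau e^\tau=\sum_je^{x_j}$, and fan-in one suffices.

**Inputs and accuracy.** Inputs range over an open set, so agreement on binary labels alone is not covered. Theorems 6 and 8 give no rates for approximation. In particular, a contractive DEQ is still approximated by unrolling.

## 4 DISCUSSION AND CONCLUSION

**Related work.** Sussmann (1992) proved identifiability for tanh networks with one hidden layer, and Fukumizu (1996) proved the corresponding regularity of the Fisher information. Albertini & Sontag (1993) treated recurrent networks whose responses are observed over time. Fefferman (1994) treated deep feedforward networks under genericity conditions. Vlačić & Bölcskei (2021) removed those conditions and allowed any acyclic graph, so the acyclic case of Corollary 4 is essentially theirs. These two proofs continue the network analytically and follow its singularities through the layers. A DEQ has no layer order to follow, and our argument is local and algebraic. For DEQs, Dandapanthula & Ramdas (2025) study learning a single implicit neuron by gradient methods.

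Xie et al. (2021) and Tsuchida & Ong (2023) construct further DEQs from optimisation problems. It is well known that a layer with an asymmetric Jacobian is not a gradient step; see, for example, Dai & Du (2026). That observation concerns one given set of hidden variables, while Theorem 6 ranges over admissible kGLMs of all sizes. In the approximate setting, Scellier & Mishra (2023) approximate feedforward networks by energy-minimising circuits, and Ling et al. (2024) match the kernels of random DEQs with shallow explicit networks.

Theorem 8 belongs to the questions around Hilbert's thirteenth problem, surveyed by Vitushkin (2004). Hilbert observed that some analytic function of three variables is not a composition of analytic functions of two. Ostrowski (1920) gave an explicit series in two variables that cannot be built from algebraic operations and analytic functions of one variable. These arguments use functions that satisfy no algebraic differential equation. The functions (1) do satisfy such equations, so a different argument is needed. We do not address Hilbert's question about roots of polynomials.

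Several of our tools are borrowed. The count in Lemma 10 is standard in the theory of exponential fields (Kirby, 2010). The differentiation step in Lemma 11 is the usual one for ridge functions (Diaconis & Shahshahani, 1984). Rosenlicht (1969) used differential algebra to show that certain transcendental equations have no explicit solution. Showing that a solution stays transcendental along a tower of fields follows the pattern of Nishioka (1988).

**Conclusion.** For exponential-rational activations, the hidden units and wiring of a reduced DEQ are determined by the function it computes. Whether that function is an admissible kGLM predictor can be read from the feedback matrix. Under Assumptions 1 and 2, no finite arrangement of smooth operations with fewer inputs reproduces it. Other activation classes, efficient recovery of the weights, and quantitative versions of Theorem 8 are left open.

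## A INDEPENDENCE OF HIDDEN UNITS

We work in the fraction field of the complex-valued analytic functions on $O$, with derivations $\partial/\partial x_a$. Their common kernel is $\mathbb C$.

**Lemma 10.** *Let $\zeta_1,\dots,\zeta_r$ be analytic on $O$ and linearly independent over $\mathbb Q$ modulo constants. Put $y_l=e^{\zeta_l}$, and suppose every $\zeta_l$ lies in $\mathbb C(x,y)$. Then $x_1,\dots,x_d,y_1,\dots,y_r$ are algebraically independent over $\mathbb C$.*

*Proof.* Choose $\gamma\in\mathbb C\setminus\{0\}$ so that $\gamma x_1,\dots,\gamma x_d,\zeta_1,\dots,\zeta_r$ remain independent over $\mathbb Q$ modulo constants. This is possible because each nonzero rational coefficient vector excludes at most one $\gamma$.

The Jacobian of these functions has rank $d$. By Theorem 1, $\mathbb C(x,\zeta,e^{\gamma x},y)$ has transcendence degree at least $r+2d$. By hypothesis, this field is generated by the $r+2d$ elements $x,e^{\gamma x},y$. These elements are therefore algebraically independent. □

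The next lemma says that linear relations arise only among parallel units.

**Lemma 11.** *Let $\eta$ be a branch of any model (2). Let $a\in\mathbb R^d$, and let $\varphi_j\in\mathcal E$ have no pole on the range of $\eta_j$. If*
$$a^\top x+\sum_j\varphi_j(\eta_j)\tag{5}$$
*is constant on $O$, then $a=0$, and the sum of $\varphi_j(\eta_j)$ over each class of parallel units is constant.*

*Proof.* Absorb the constant units and merge each parallel class, adding the corresponding $\varphi_j$. If no unit remains, the claim is clear. Otherwise we may assume that the $n$ units are nonconstant and pairwise non-parallel. We must show that $a=0$ and that every $\varphi_j$ is constant.

Fix $x^0\in O$. Put $t_j=\eta_j(x^0)$ and $\bar\eta_j=\eta_j-t_j$, and let $E$ be the complex span of the functions $\bar\eta_j$. Write every $\Phi_{ij}$ and $\varphi_j$ as a ratio of exponential sums.

Consider the subgroup of $E$ generated by all $\omega\bar\eta_j$, where $\omega$ is an exponent occurring in $\varphi_j$ or in some $\Phi_{ij}$. It is finitely generated and torsion-free, so it has a $\mathbb Z$-basis $\zeta_1,\dots,\zeta_r$. These functions vanish at $x^0$, so they are independent over $\mathbb Q$ modulo constants. With $y_l=e^{\zeta_l}$, each generator satisfies
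$$\omega\bar\eta_j=\sum_l\nu_l\zeta_l,\qquad e^{\omega\eta_j}=e^{\omega t_j}\prod_ly_l^{\nu_l},\qquad\text{for some }\nu\in\mathbb Z^r.\tag{6}$$

Hence $\Phi_{ij}(\eta_j)$ and $\varphi_j(\eta_j)$ lie in $\mathbb C(y)$. Their denominators do not vanish identically, because $\eta_j$ is nonconstant. The equilibrium equation (2) now puts every $\eta_i$, and so every $\zeta_l$, in $\mathbb C(x,y)$. By Lemma 10, $x$ and $y$ are algebraically independent. Thus the constancy of (5) is an identity of rational functions, and $a=0$.

We may substitute freely in this identity. For $\ell$ in the dual space $E^*$, substitute $e^{\ell(\zeta_l)}$ for $y_l$. By (6), this replaces $e^{\omega\eta_j}$ by $e^{\omega(t_j+\ell(\bar\eta_j))}$. No denominator becomes identically zero in $\ell$, because $\bar\eta_j\ne0$. Therefore
$$\ell\longmapsto\sum_j\varphi_j\big(t_j+\ell(\bar\eta_j)\big)\tag{7}$$
is a constant meromorphic function on $E^*$.

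Fix $j$. The real functions $\bar\eta_i$ are pairwise non-proportional. So for each $i\ne j$ there is $\ell_i\in E^*$ with $\ell_i(\bar\eta_i)=0$ and $\ell_i(\bar\eta_j)=1$. Also choose $\ell_j$ with $\ell_j(\bar\eta_j)=1$. Differentiating (7) once in each direction $\ell_1,\dots,\ell_n$ leaves $\varphi_j^{(n)}=0$. Thus $\varphi_j$ is a polynomial in $\mathcal E$, and is constant. □

Applied to $\eta_i$ and to $\eta_i-\alpha\eta_j$, the lemma shows that a constant unit has $u_i=0$ and that parallel units have proportional rows in $U$. This is the criterion stated in § 3.1.

## B PROOF OF MAIN RESULT

*Proof of Theorem 3.* Place the two models side by side, with no edges between them. The result is a model with branch $(\eta,\tilde\eta)$. Each of its parallel classes contains at most one unit from each original model. Call a unit *matched* if its class has two members, and give matched units the same index. Then $\tilde\eta_j=\alpha_j\eta_j+\beta_j$ with $\alpha_j\ne0$ for every matched $j$.

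Apply Lemma 11 to each component of $\tilde f-f=0$. It gives $\tilde B=B$, and shows that no unmatched unit has an edge to its output. It also shows that $\tilde\Psi_j(\tilde\eta_j)-\Psi_j(\eta_j)$ is constant for every matched $j$.

Next let $i$ be matched. Expand the constant function $\tilde\eta_i-\alpha_i\eta_i$ using (2), and apply Lemma 11 again. It gives $\tilde u_i=\alpha_iu_i$, and shows that no unmatched unit has an edge into $i$ in either model. It also shows that $\tilde\Phi_{ij}(\tilde\eta_j)-\alpha_i\Phi_{ij}(\eta_j)$ is constant for every matched $j$.

So every unit with an edge into an output or into a matched unit is itself matched. Every unit has a path to its output, so all units are matched. The range of each $\eta_j$ contains an interval, so the identities between edge functions extend to all $t$ by analytic continuation. □

*Proof of Corollary 4.* We first check that $1$ and the functions $\tanh(\alpha t+\beta)$, for distinct real pairs $(\alpha,\beta)$ with $\alpha>0$, are linearly independent. In a nontrivial relation, take a term with nonzero coefficient and largest $\alpha$. It has a pole at $t=(-\beta+\mathrm i\pi/2)/\alpha$. Another term $(\tilde\alpha,\tilde\beta)$ has a pole there only if $\tilde\alpha/\alpha$ is an odd integer and $\tilde\beta/\tilde\alpha=\beta/\alpha$. By maximality this forces $(\tilde\alpha,\tilde\beta)=(\alpha,\beta)$. So the pole cannot cancel, a contradiction.

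Now place the two DEQs side by side, and list their pre-activations without repetition up to sign. By Lemma 11 and the previous paragraph, the corresponding activations together with $1,x_1,\dots,x_d$ are linearly independent.

Call a unit matched if its pre-activation equals, up to sign, one in the other DEQ. Comparing coefficients in $f=\tilde f$ shows that every unit with an edge to the output is matched. Comparing coefficients in $\tilde\eta_i=\pm\eta_i$ shows that every unit with an edge into a matched unit is matched. So all units are matched, and irredundancy makes the matching a bijection.

Thus $\tilde\eta=\Pi\eta$ and $\tilde z=\Pi z$ for a signed permutation $\Pi$. Comparing the coefficients of $1$, $x$ and $z$ in (1) gives (3). □

## C CHARACTERISATION OF KGLMS

*Proof of Theorem 6.* In (4), put $\xi_j=h^*(X_j)+m_j$, and let $K$ be the kernel matrix. As in Tsuchida et al. (2022), stationarity gives
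$$h^*=\sum_jk(\cdot,X_j)\,w_j\big(T_j-A_j'(\xi_j)\big),\qquad \xi=m+K\operatorname{diag}(w)\big(T-A'(\xi)\big).\tag{8}$$
Conversely, by strict convexity, any solution of the second equation gives the minimiser through the first. The solution is analytic in $x$, because $I+K\operatorname{diag}(w_jA_j''(\xi_j))$ is invertible.

Suppose condition 2 holds. Use the kernel matrix $K$, the weights $w$ and the families with $A_j'=\sigma_j$. Take any constant $T$, and set $m=Ux+b-K\operatorname{diag}(w)T$. Then (8) is the equilibrium equation (1), and $f$ is affine in $x$ and the fitted means. This proves condition 1.

Suppose condition 1 holds, and shrink $O$ to a connected set on which the two functions agree. With $v_j=w_jA_j'(\xi_j)$, equation (8) reads
$$\xi=(\text{affine in }x)-Kv,\tag{9}$$
and the output is affine in $(x,v)$. We reduce this system while keeping its matrix symmetric positive semidefinite.

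*Step 1: Gaussian and constant units.* Let $G$ index the Gaussian units and $R$ the others. Then $v_G=\Gamma\xi_G+\text{const}$ with $\Gamma$ positive diagonal. Solving for $v_G$ leaves a system (9) on $R$, with matrix
$$K_{RR}-K_{RG}(\Gamma^{-1}+K_{GG})^{-1}K_{GR}.$$
This is a Schur complement of a positive semidefinite matrix, so it is positive semidefinite. The output is affine in $(x,v_R)$, and the system is now a model of the form (2). Absorbing its constant units passes to a principal submatrix, which we again call $K$.

*Step 2: parallel units.* In each parallel class $I$, choose a representative $i_I$ and write $\xi_I$ for its pre-activation. For $i\in I$, write $\xi_i=a_i\xi_I+e_i$ and $v_i=Z_i(\xi_I)$, where $Z_i(t)=w_iA_i'(a_it+e_i)$. Define
$$H_I=\sum_{i\in I}a_iZ_i,\qquad F_{IJ}=\sum_{j\in J}K_{i_Ij}Z_j .$$
On the range of $\xi_I$ we have $H_I'(t)=\sum_{i\in I}a_i^2w_iA_i''(a_it+e_i)>0$.

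For $i\in I$, apply Lemma 11 to the constant function $\xi_i-a_i\xi_I$. This gives $\sum_{j\in J}K_{ij}Z_j'=a_iF_{IJ}'$ for every class $J$. Hence, for $s$ and $t$ in the ranges of $\xi_I$ and $\xi_J$,
$$\sum_{i\in I}\sum_{j\in J}\frac{Z_i'(s)}{H_I'(s)}\,K_{ij}\,\frac{Z_j'(t)}{H_J'(t)}=\frac{F_{IJ}'(t)}{H_J'(t)} .\tag{10}$$
The left side therefore does not depend on $s$. Since $K$ is symmetric, exchanging $I$ and $J$ shows that it does not depend on $t$ either. Call its value $\bar K_{IJ}$.

Fixing one argument per class in (10) shows that $\bar K=P^\top KP$ for a real matrix $P$. So $\bar K$ is symmetric positive semidefinite. Also $F_{IJ}=\bar K_{IJ}H_J+\text{const}$. The merged model is therefore
$$\xi_I=(\text{affine in }x)-\sum_J\bar K_{IJ}H_J(\xi_J).$$
Deleting the units with no path to the output passes to a principal submatrix, and leaves a reduced model.

*Step 3: comparison.* By Theorem 3, after relabelling we have $\xi_i=\alpha_i\eta_i+\beta_i$ and
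$$\alpha_iW_{ij}\,\sigma_j(t)=-\bar K_{ij}H_j(\alpha_jt+\beta_j)+\text{const}.$$
Differentiate at a point $t_j$ in the range of $\eta_j$. This gives
$$W_{ij}=-\frac{\bar K_{ij}}{\alpha_i\alpha_j}\cdot\frac{\alpha_j^2\,H_j'(\alpha_jt_j+\beta_j)}{\sigma_j'(t_j)} .$$
The first fraction defines a symmetric positive semidefinite matrix. The second is positive and depends only on $j$. This is condition 2. □

## D FEEDBACK AND STABLE RECOVERY

**Lemma 12.** *Under Assumption 1, the coordinates of $x$ and the functions $y_{il}=e^{\omega_{il}\eta_i}$ are algebraically independent over $\mathbb C$.*

*Proof.* Suppose $\sum q_{il}\omega_{il}\eta_i$ is constant, with rational $q_{il}$. Expand it using (1), and apply Lemma 11 to its real and imaginary parts. This gives $\sum q_{il}\omega_{il}u_i=0$, so $q=0$.

Thus the functions $\omega_{il}\eta_i$ are independent over $\mathbb Q$ modulo constants. In particular each $\eta_i$ is nonconstant, so $z_i\in\mathbb C(y)$. By (1), $\eta_i\in\mathbb C(x,y)$. Apply Lemma 10. □

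**Lemma 13.** *Let $\mathbb K\supseteq\mathbb R$ be a field. Let $S=\operatorname{diag}(s_1,\dots,s_n)$, where the $s_i$ are algebraically independent over $\mathbb K$, and let $\mu,a\in\mathbb K^n$. Suppose the graph of $W$ has a directed path, possibly of length zero, from the support of $a$ to the support of $\mu$. Then $\mu^\top S(I-WS)^{-1}a\notin\mathbb K$.*

*Proof.* The determinant of $I-WS$ is a polynomial in $s$ with constant term one. So the inverse exists, and the expression has the power series $\sum_{m\ge0}\mu^\top S(WS)^ma$. It suffices to find a monomial of positive degree with nonzero coefficient.

Take a shortest path $i_0\to\dots\to i_m$ between the two supports. Then $i_l$ is at distance exactly $l$ from the support of $a$. A walk contributing to $s_{i_0}\cdots s_{i_m}$ starts in that support and visits each of these vertices once. After $l$ steps it is at distance at most $l$, so by induction it visits them in the given order. The coefficient is therefore the single product
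$$\mu_{i_m}W_{i_mi_{m-1}}\cdots W_{i_1i_0}a_{i_0}\ne0.\qquad\square$$

*Proof of Corollary 5.* The map $(\theta,x)\mapsto f_\theta(x)$ is analytic on $\Theta\times\mathbb R^d$. We use the following theorem of Sontag (2002). For a jointly real-analytic family with $p$ parameters and a connected input manifold, almost every tuple of $2p+1$ inputs is such that any two members agreeing on the tuple agree everywhere. We apply it to each output coordinate.

(a) On such a tuple, agreement gives $f_\theta=f_{\tilde\theta}$. If $\tilde\theta$ were redundant, it would reduce to a narrower irredundant DEQ with the same function, contradicting Corollary 4. So $\tilde\theta$ is irredundant, and Corollary 4 applies.

(b) We first show that the $p$ partial derivatives of $f_\theta$ with respect to $\theta$ are linearly independent functions of $x$. Suppose the derivative in a direction $\dot\theta$ vanishes for all $x$. Differentiating (1) gives
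$$VS(I-WS)^{-1}(\dot Wz+\dot Ux+\dot b)+\dot Vz+\dot Bx+\dot c=0,\qquad S=\operatorname{diag}(1-z_i^2).$$
Assumption 1 holds with the single frequency $2$ at each unit. By Lemma 12, $x$ and $z$ are algebraically independent. Hence $1,x_1,\dots,x_d,z_1,\dots,z_n$ are linearly independent over $\mathbb R(z_1^2,\dots,z_n^2)$.

Comparing their coefficients shows that $VS(I-WS)^{-1}a$ is constant for every column $a$ of $\dot W$, $\dot U$ and $\dot b$. Every unit has a path to the output, so Lemma 13, applied to the rows of $V$, forces $a=0$. Then $\dot V$, $\dot B$ and $\dot c$ vanish as well.

By this independence, some tuple of inputs makes the differential of $\tilde\theta\mapsto(f_{\tilde\theta}(x^s))_s$ injective at $\theta$. By analyticity, almost every tuple does. The claimed inequality then holds near $\theta$, and by symmetry near every $\Pi\theta$.

On the rest of $\Theta_0$, the sample error is bounded away from zero by (a) and compactness, while the left side is bounded. Enlarging $M$ completes the proof. □

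## E CIRCUITS OF SMALL FAN-IN

A gate with few inputs is constant along some direction in which the DEQ moves. We show that adjoining such quantities to a field creates no algebraic relation among the hidden units. For a derivation $\delta$, we call the elements of its kernel *$\delta$-constants*.

**Lemma 14.** *Let $\mathbb L=\mathbb K(y_1,\dots,y_r)$ have characteristic zero, with $y$ algebraically independent over $\mathbb K$. Let $\delta$ be a derivation of $\mathbb L$ with $\delta\mathbb K\subseteq\mathbb K$. Suppose $\delta y_l=y_l\,\delta\zeta_l$ with $\zeta_l\in\mathbb L$, and that no nontrivial rational combination of $\delta\zeta_1,\dots,\delta\zeta_r$ lies in $\mathbb K$. Then every $\delta$-constant of $\mathbb L$ lies in $\mathbb K$.*

*Proof.* Suppose $R=P(y)/Q(y)\notin\mathbb K$ and $\delta R=0$. Write each $\zeta_l$ as a ratio of polynomials in $y$. Let $\mathbb K_0$ be generated over $\mathbb Q$ by the coefficients of these polynomials and of $P$ and $Q$. It has finite transcendence degree $\tau$.

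Take $m=\tau+1$ independent copies $y^{(1)},\dots,y^{(m)}$ of the variables $y$. Extend $\delta$ from $\mathbb K$ to $\mathbb K(y^{(1)},\dots,y^{(m)})$ by using the same formulas on each copy. Let $C$ be the field of $\delta$-constants of this extension. Write $\zeta_l^{(j)}$ and $R^{(j)}$ for the copies of $\zeta_l$ and $R$.

A rational linear relation among the $\delta\zeta_l^{(j)}$ has the form $\sum_jG_j=0$, where $G_j\in\mathbb K(y^{(j)})$ collects the terms from copy $j$. The copies are algebraically independent, so each $G_j$ lies in $\mathbb K$. By hypothesis the relation is trivial. So the $mr$ elements $\zeta_l^{(j)}$ are independent over $\mathbb Q$ modulo $C$. Theorem 1 gives
$$\operatorname{trdeg}_C\,C\mathbb K_0\big(y^{(1)},\dots,y^{(m)}\big)\ge mr+1,$$
because this field contains all the $\zeta_l^{(j)}$ and $y_l^{(j)}$.

On the other hand, $R^{(j)}\in C$, and $y^{(j)}$ is a zero of the polynomial $P-R^{(j)}Q$ over $C\mathbb K_0$. This polynomial is nonzero, since $P$ and $Q$ are not proportional. So each copy adds at most $r-1$ to the transcendence degree. The total is at most $\tau+m(r-1)=mr-1$, a contradiction. □

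The next lemma is a standard fact about constants.

**Lemma 15.** *Let $\mathbb K\subseteq\mathbb L=\mathbb K(y)\subseteq\mathbb F$ be fields closed under a derivation $\delta$, with $y$ algebraically independent over $\mathbb K$. Let $C$ be the field of $\delta$-constants of $\mathbb F$. If $C\cap\mathbb L\subseteq\mathbb K$, then $y$ is algebraically independent over $\mathbb K(C)$.*

*Proof.* Elements of $C$ that are linearly independent over $C\cap\mathbb L$ remain so over $\mathbb L$. To see this, normalise one coefficient of a shortest relation to $1$ and apply $\delta$. The result is shorter and so trivial, which puts all the coefficients in $C\cap\mathbb L$.

After clearing denominators, a polynomial over $\mathbb K(C)$ can be written as $\sum_jc_jP_j$. Here the $P_j$ have coefficients in $\mathbb K$, and the $c_j\in C$ are linearly independent over $C\cap\mathbb K=C\cap\mathbb L$. If this polynomial vanishes at $y$, then every $P_j(y)=0$, and so every $P_j=0$. □

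*Proof of Theorem 8.* Let $y=(y_{il})$ be as in Lemma 12. Both $\sigma_i(\eta_i)$ and $\sigma_i'(\eta_i)$ are nonconstant rational functions of $y_{i1},\dots,y_{ir_i}$. The derivative is nonconstant because $\sigma_i$ is not a polynomial. Different units use disjoint sets of variables. We therefore have the following.

$(*)$ If $y$ is algebraically independent over a field containing $\mathbb C$, then so are $z_1,\dots,z_n$, and so are the diagonal entries of $S$.

*Upper bound.* By Lemma 12 and $(*)$, the analytic function $\det(I-WS)$ is not identically zero. Near any point where it is nonzero, the implicit function theorem makes $z$ an analytic function of $Ux$. This is a function of $\operatorname{rank}U$ linear forms in $x$.

*Lower bound.* Suppose a circuit of fan-in less than $\operatorname{rank}U$ computes $f$ near $x^0\in O$. Replace every function by its Taylor series at $x^0$. This respects sums, products and partial derivatives, and is injective on analytic functions. We work in the fraction field $\mathbb F$ of $\mathbb C[[x-x^0]]$.

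We build, gate by gate, a subfield $\mathbb K\supseteq\mathbb C(x)$ of $\mathbb F$ with three properties:

1. It contains the series of every function computed so far.
2. It is closed under all $\partial/\partial x_a$.
3. The elements $y_{il}$ are algebraically independent over it.

At the start, $\mathbb K=\mathbb C(x)$ has these properties by Lemma 12.

At an algebraic gate, adjoin the series of its output. The condition $\partial_1P\ne0$ makes this an algebraic extension, which preserves property 3. Differentiating $P=0$ shows that property 2 is preserved.

At a smooth gate $\varphi(g_1,\dots,g_m)$, adjoin the series of $(\partial^\nu\varphi)(g_1,\dots,g_m)$ for all multi-indices $\nu$. Call the result $\mathbb K'$. It has property 1, and it has property 2 by the chain rule. It remains to prove property 3.

The $m\times d$ matrix $(\partial g_j/\partial x_a)$ has entries in $\mathbb K$. Its kernel in $\mathbb K^d$ has dimension at least $d-m>d-\operatorname{rank}U$. So that kernel contains a vector $v$ with $Uv\ne0$. Define a derivation of $\mathbb F$ by
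$$\delta=\sum_av_a\frac{\partial}{\partial x_a}.$$
It maps $\mathbb K$ into itself and annihilates every $g_j$. By the chain rule, it annihilates every element that we adjoined. Thus $\mathbb K'\subseteq\mathbb K(C)$, where $C$ is the field of $\delta$-constants of $\mathbb F$.

Let $\mathbb L=\mathbb K(y)$ and $\zeta_{il}=\omega_{il}\eta_i\in\mathbb L$. Applying $\delta$ to (1) gives
$$\delta\eta=(I-WS)^{-1}Uv\in\mathbb L^n,\qquad \delta y_{il}=y_{il}\,\delta\zeta_{il}.$$
So $\mathbb L$ is closed under $\delta$. The frequencies of each unit are independent over $\mathbb Q$. Hence a nontrivial rational combination of the $\delta\zeta_{il}$ equals $\lambda^\top\delta\eta$ for some nonzero $\lambda\in\mathbb C^n$. We have
$$\lambda^\top\delta\eta=\lambda^\top Uv+(W^\top\lambda)^\top S(I-WS)^{-1}Uv .$$
The first term lies in $\mathbb K$. In the second, $Uv\ne0$, and $W^\top\lambda\ne0$ because $W$ is invertible. Strong connectivity gives a path between their supports. By $(*)$ and Lemma 13, the second term does not lie in $\mathbb K$.

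Lemma 14 now gives $C\cap\mathbb L\subseteq\mathbb K$. By Lemma 15, $y$ is algebraically independent over $\mathbb K(C)$, and hence over $\mathbb K'$. This proves property 3.

After the last gate, $\mathbb K$ contains every component of $f$, and hence every component of $Vz$. By $(*)$, the $z_i$ are algebraically independent over $\mathbb K$. Since $V\ne0$, this is a contradiction. □
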